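# Gated Per-Feature Embeddings Learn Tree Ensembles at Every Stationary Point

Claude

*Autonomous unpublished manuscript*

## Abstract

Many tabular networks embed each feature separately before mixing the features, in the hope of matching boosted trees on irregular, axis-aligned targets. We determine how much of the gap this design closes. The targets are ensembles of depth-$k$ trees with bounded total leaf weight. Their minimax squared error is $n^{-2/3}$ up to logarithms, whereas no fixed encoding followed by a kernel-regime network beats $n^{-1/2}$. We study a network with $H$ channels, each of which applies trainable gates to a per-feature code and feeds a dense multilinear mixer. Training is nonconvex. We prove that *every* stationary point has error
$$\max\{n^{-2/3},\,(n^{k+1}H^k)^{-1/(2k+1)}\}$$
up to logarithms, and that no way of choosing the gates does better. Thus about $n^{(k-1)/(3k)}$ channels are necessary and sufficient for the minimax rate. With one channel and a kernel-regime mixer, no per-feature embedding improves the rate, even one designed with knowledge of the target. For Piecewise Linear Encoding followed by a smooth MLP in the kernel regime, every stationary point of the gates also beats $n^{-1/2}$, and attains $n^{-2/3}$ given enough channels. The guarantees allow dependent features and pure interactions, and projected gradient descent reaches them in polynomial time.

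## 1 Introduction

Tree ensembles remain hard to beat on tabular data. Grinsztajn et al. (2022) attribute this partly to their ability to fit irregular functions along the given axes. Piecewise Linear Encoding (PLE; Gorishniy et al., 2022) was an effective response. LassoFlexNet (Lui et al., 2026) combines it with learned per-feature embeddings, Lasso gates and a multi-channel mixer. Lui et al. prove that PLE breaks rotational invariance and adds local degrees of freedom to a single feature. They also analyze proximal training under a Polyak–Łojasiewicz assumption.

These results leave the motivating question open: *does a trained network of this kind predict as well as trees on the functions that trees are built for?* There is reason for doubt. A tree adapts to individual boxes. An embedding sees one feature at a time, so it can only emphasize products of one-dimensional sets. These products also make training nonconvex.

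We answer the question for networks built from the same ingredients. Our contributions are:

1. **A Guarantee at Every Stationary Point.** For a gated multiresolution code and a multilinear mixer, every approximate stationary point attains the rate in the abstract (Theorem 1). No landscape, incoherence or effect-hierarchy condition is assumed.
2. **PLE with an Ordinary Mixer.** Trainable gates on PLE bins let a smooth kernel-regime MLP beat every linear estimator by a power of $n$. With enough channels it attains the minimax rate (Theorem 2).
3. **Matching Lower Bounds.** The rate of Theorem 1 is optimal over all choices of gates, for every $H$ (Theorem 5). For one channel it is optimal over all per-feature embeddings (Theorem 6).

Learned embeddings therefore close a definite part of the gap to trees, and channels close the rest.

## 2 Related Work

**Tree Ensembles as a Function Class.** Ki and Guntuboyina (2026) relate the $\ell_1$ penalty of XGBoost to Hardy–Krause variation and show that the minimax rate is $n^{-2/3}$ up to logarithms. They leave open whether greedy boosting attains it. It is attained by convex programs that penalize each box coefficient separately (Benkeser and van der Laan, 2016; Fang et al., 2021). Related kernel methods attain it on a smoother subclass (Schuler et al., 2024). The $n^{-1/2}$ barrier for linear estimators goes back to Donoho and Johnstone (1998). We claim no computational advantage over the convex programs. Our question is what per-feature parameters can achieve when the mixer has only weight decay.

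**Adaptivity of Neural Networks.** Suzuki (2019) obtains near-minimax rates under mixed smoothness for global empirical risk minimizers. Li and Lin (2024) show that gradient training improves on fixed kernels when each basis function has its own trainable scale. Our scales are shared by many basis functions, which causes both the nonconvexity and the new exponents.

**Stationary Points of Learned Kernels.** The closest work is Ruan et al. (2021). They learn one weight per feature in a Laplace kernel and analyze stationary points, proving recovery of main effects and hierarchical interactions. We use the same kind of gradient formula, but learn weights within each feature and obtain sharp prediction rates, including for pure interactions. Comparing a factorized model with the optimality conditions of a convex program is an idea from Bach et al. (2008). Hyperbolic truncation is classical (Dũng et al., 2018). The proof of Theorem 6 uses a quantitative version of the slice-rank bound for diagonal tensors (Tao, 2016).

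**Table 1.** Exponent $a$ in the worst-case error $n^{-a}$, for fixed dimension and $k\ge2$.

| Embedding | Exponent | $k=2$ |
|---|---|---|
| Fixed, with any kernel mixer | at most $1/2$ | $1/2$ |
| Gated PLE, one channel | at least $2k/(4k-1)$ | $4/7$ |
| Gated Haar code, one channel | exactly $(k+1)/(2k+1)$ | $3/5$ |
| Any embedding as in Theorem 6, one channel | at most $(k+1)/(2k+1)$ | $3/5$ |
| Gated Haar code, $n^{(k-1)/(3k)}$ channels | exactly $2/3$ (minimax) | $2/3$ |

## 3 Design Principles

**Data.** Each of the $d$ features takes values in $\mathcal X=\{0,1/T,\dots,(T-1)/T\}$, where $T\ge 2$ is a power of two, or in $\mathcal X=[0,1)$, in which case $T=\infty$. One should think of features on the quantile scale. We observe
$$y_i=f^*(x_i)+\xi_i,\qquad i=1,\dots,n,$$
where $n\ge8$, $|f^*|\le V$, and the $\xi_i$ are independent standard Gaussians. We write $P_n$ for the empirical measure and $\langle\cdot,\cdot\rangle_n$, $\|\cdot\|_n$ for its inner product and norm.

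**Targets.** A *box* restricts at most $k$ features to half-open intervals. Let
$$\mathcal T_V=\Big\{\sum_i c_i\mathbf 1_{B_i}:\ B_i\text{ boxes},\ \sum_i|c_i|\le V\Big\}.$$
This class contains every ensemble of depth-$k$ trees with total absolute leaf weight at most $V$. Conversely, each member is such an ensemble with weight at most $2^kV$.

**Design.** Dyadic intervals are half-open and have length at least $1/T$. A box $B$ is *dyadic* if its sides are, and $|B|$ is its volume. Put
$$L=\lfloor\log_2n\rfloor+1,\qquad G=(2dL)^k,\qquad \ell=\log_2(n^2G),\qquad \beta=\frac{k-1}{k}.$$
The *shape* of a dyadic box is its list of features and side lengths. Dyadic boxes of volume at least $1/n$ have at most $G$ shapes, so there are at most $nG$ of them.

**Assumption A.** For some $M\ge1$, every dyadic box with $|B|\ge1/n$ satisfies $P_n(B)\le6M\ell|B|$.

This holds on the full lattice $\mathcal X^d$. It also holds with probability $1-1/n$ if the rows are i.i.d. from a law $P$ with $P(B)\le M|B|$ for all dyadic boxes. Indeed, a binomial variable exceeds $t$ with probability at most $2^{-t}$ once $t$ is at least six times its mean, and a union bound applies.

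The notation $\tilde O$ hides a constant and a power of $\log(nd)$, both depending only on $k,V,M$.

**Three Errors.** Let $\hat f$ be a fit, $r=y-\hat f$ its residual, and $Q=\langle r,\hat f\rangle_n$. For any comparator $g$, put $e=\hat f-g$. Expanding $\langle r,e\rangle_n$ gives
$$\|e\|_n^2+Q=\underbrace{\langle f^*-g,e\rangle_n}_{\text{approximation}}+\underbrace{\langle\xi,e\rangle_n}_{\text{generalization}}+\underbrace{\langle r,g\rangle_n}_{\text{optimization}}.\tag{1}$$
The last term is small when no box correlates with the residual, which is the stopping condition of ideal boosting. We design the network so that stationarity implies this condition.

A box of volume $v$ has a face of volume at least $v^\beta$, obtained by dropping its shortest side. The gate of that side therefore detects the box with its squared signal attenuated by roughly $v^\beta$. Rescaling the mixer undoes the attenuation at the price of more noise, and extra channels reduce that price.

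## 4 Architecture

### 4.1 Preliminaries: Two Per-Feature Codes

Each code coordinate $s$ belongs to a feature $j$ and carries a dyadic interval $I_s$.

- **PLE code** (for $T\le n$). With a knot at every grid point, centered PLE has coordinates $\psi_{j,t}(x)=2\cdot\mathbf 1\{x_j\ge t\}-1$ for $t\in\mathcal X$. Here $I_s=[t,t+1/T)$.
- **Haar code.** For each dyadic $I$ with $|I|\ge\max(2/T,1/n)$, the coordinate $h_{j,I}(x)$ is $-1$ if $x_j$ is in the left half of $I$, $+1$ if it is in the right half, and $0$ otherwise. Here $I_s=I$. This is a second difference of PLE coordinates.

### 4.2 Gates and Channels

Channel $c\in\{1,\dots,H\}$ multiplies code coordinate $s$ by a gate $\sqrt{\mu_{c,s}}$, producing an embedding $z_c(x)$. The channel has output weight $\sqrt{w_c}$.

The gates have small fixed floors, drawn once at random. Choose independent uniform *anchors* $\zeta_c\in[0,1)^d$. For a coordinate $s$ of feature $j$, let $\bar I_{c,s}$ be the smallest dyadic interval containing $I_s$ and $\zeta_{c,j}$. Set
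$$\pi_{c,s}=\frac{|I_s|}{2dL^2\,|\bar I_{c,s}|}.$$
Fix the feature, the length of $I_s$ and the length of $\bar I_{c,s}$. The ratios $|I_s|/|\bar I_{c,s}|$ then sum to at most one, so $\sum_s\pi_{c,s}\le1/2$.

The parameters $\theta=(w,\mu_1,\dots,\mu_H)$ obey Lasso-type budgets:
$$\Theta=\Big\{\theta:\ w_c\ge\tfrac1{2H},\ \ \sum_cw_c=1,\ \ \mu_{c,s}\ge\pi_{c,s},\ \ \sum_s\mu_{c,s}=1\Big\}.$$

### 4.3 Two Mixers

**The Haar network.** A *cell* $S$ is a set of at most $k$ Haar coordinates from distinct features, with volume $v(S)=\prod_{s\in S}|I_s|\ge1/n$. The empty set is a cell. Write $h_S=\prod_{s\in S}h_s$. The network is
$$f_{W,\theta}(x)=\sum_c\sqrt{w_c}\sum_SW_{c,S}\sqrt{a_S}\prod_{s\in S}z_{c,s}(x),\qquad a_S=1+\frac{v(S)^{-\beta}}{H}.$$
The scale $a_S$ depends only on the shape of $S$. The mixer is thus one dense tensor layer per shape, with no preference among positions. This is a finite network, and all of $W$ and $\theta$ are trained.

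**The PLE network.** With the PLE code, $z_c(x)$ is a unit vector. A wide fully connected network in the kernel regime acts on unit vectors through a kernel $\kappa(\langle z,z'\rangle)$, where $\kappa(\rho)=\sum_m\kappa_m\rho^m$ and $\kappa_m\ge0$ (Daniely et al., 2016; Jacot et al., 2018). We assume that $\kappa_0,\dots,\kappa_k>0$ and that the radius of convergence exceeds one. A layer of cosine units, for example, gives $\kappa(\rho)=e^{\rho-1}$. The network is
$$f_{W,\theta}(x)=\sum_c\sqrt{w_c}\sum_{m\ge0}\sqrt{\kappa_m}\,\big\langle W_{c,m},z_c(x)^{\otimes m}\big\rangle .$$
For this network, $\tilde O$ may also depend on $d$ and $\kappa$.

## 5 Optimization

Both networks minimize $\|y-f_{W,\theta}\|_n^2+\lambda\|W\|_2^2$ over $W$ and $\theta\in\Theta$. For fixed $\theta$ this is ridge regression with kernel $K_\theta=\sum_cw_cK(\mu_c)$, where respectively
$$K(\mu)(x,x')=\sum_Sa_S\,\mu^S\,h_S(x)h_S(x')\qquad\text{or}\qquad\kappa\Big(\sum_s\mu_s\psi_s(x)\psi_s(x')\Big).$$
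Here $\mu^S=\prod_{s\in S}\mu_s$. We view kernels as operators on $L^2(P_n)$. At the optimal $W$,
$$r=\lambda(K_\theta+\lambda)^{-1}y,\qquad\hat f=K_\theta r/\lambda,\qquad Q=\lambda\|W\|_2^2,$$
and the objective equals
$$J(\theta)=\lambda\langle y,(K_\theta+\lambda)^{-1}y\rangle_n=\|r\|_n^2+Q\le\|y\|_n^2 .$$

Call $\theta$ **$\delta$-stationary** if $\langle\nabla J(\theta),\theta'-\theta\rangle\ge-\delta$ for all $\theta'\in\Theta$. Every first-order stationary point of the joint objective has optimal $W$ and $0$-stationary $\theta$.

**Algorithm 1 (Sequential projected gradient).** Start anywhere in $\Theta$. Repeat the following until $\theta$ is $\delta$-stationary:

1. Solve the ridge problem for the mixer.
2. Set $\theta\leftarrow\mathrm{Proj}_\Theta(\theta-\eta\nabla J(\theta))$.

With the step size of Appendix C, this stops in time polynomial in $n,d^k,H,1/\lambda,1/\delta$ and $\|y\|_n$.

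## 6 Theoretical Analysis

The upper bounds are proved in Appendix A and the lower bounds in Appendix B.

**(1) Localized Irregularities and Irrelevant Features.** Every stationary point competes with the best tree ensemble.

**Theorem 1 (Haar network).** *Suppose Assumption A holds. Let $N\ge1$ be an integer and $\lambda\in[1/n,1]$. With probability $1-O(1/n)$ over the anchors and the noise, every $(\lambda/H)$-stationary point satisfies*
$$\|\hat f-f^*\|_n^2\le12\inf_{g\in\mathcal T_V}\|g-f^*\|_n^2+\tilde O(\varepsilon),$$
*where*
$$\varepsilon=\frac{d^k(N-1)}n+\frac1{n\lambda}\Big(\frac1N+\frac1{HN^{1/k}}\Big)+d^{k-1}\lambda .$$
*In particular:*

*(a) For fixed $d$, let $\varepsilon_H=\max\{n^{-2/3},(n^{k+1}H^k)^{-1/(2k+1)}\}$. The choice $\lambda=\varepsilon_H$ gives $\varepsilon=O(\varepsilon_H)$.*

*(b) For $n\ge d^{k-1}$, the choice $\lambda=(nd^{k-1})^{-1/2}$ gives $\varepsilon\le3\sqrt{d^{k-1}/n}$.*

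The integer $N$ appears only in the analysis. Part (a) gives the minimax rate once $H\ge n^{(k-1)/(3k)}$, which is $n^{1/6}$ channels for pairwise interactions. Part (b) shows that $\tilde O(d^{k-1})$ rows suffice for any fixed accuracy, although there are order $d^k$ possible interactions. For additive targets the dependence on $d$ is polylogarithmic.

**(2) PLE with an Ordinary Mixer.** The same mechanism works without the rescaling, at some cost in the exponent.

**Theorem 2 (PLE network).** *Suppose Assumption A holds, $d$ is fixed and $T\le n$. Put*
$$\varepsilon=\max\{n^{-2/3},(n^2H)^{-k/(4k-1)}\},\qquad\lambda=(n\varepsilon)^{-2}.$$
*With probability $1-O(1/n)$, every $(\lambda/H)$-stationary point satisfies*
$$\|\hat f-f^*\|_n^2\le12\inf_{g\in\mathcal T_V}\|g-f^*\|_n^2+\tilde O(\varepsilon).$$

One channel gives the exponent $2k/(4k-1)>1/2$, and $H\ge n^{2(k-1)/(3k)}$ gives $2/3$.

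**Corollary 3 (Test error).** *Suppose $f^*\in\mathcal T_V$ and the rows are i.i.d. from $P$, with $P(B)\le M|B|$ for all dyadic boxes. Let $\bar f$ be $\hat f$ clipped to $[-V,V]$. Then in both theorems $\|\bar f-f^*\|_{L^2(P)}^2=\tilde O(\varepsilon)$, with probability $1-O(1/n)$.*

**(3) Limits of Gates.** For the lower bounds, take $d=k\ge2$, $V=1$, and the full lattice of $n=T^k$ points, with $n$ large. Both upper bounds apply to this design. They also hold in expectation, because $\|\hat f\|_n\le\|y\|_n$ on the exceptional event. The *worst-case risk* is $\sup_{f^*\in\mathcal T_1}\mathbb E\|\hat f-f^*\|_n^2$, and $c>0$ depends only on $k$.

The first statement is classical, and we include its short proof.

**Proposition 4 (Baselines).** *Every estimator has worst-case risk at least $cn^{-2/3}$. Every estimator linear in $y$ has worst-case risk at least $cn^{-1/2}$.*

The second bound covers every label-independent encoding followed by kernel ridge regression or kernel gradient descent with fixed tuning.

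**Theorem 5 (No gates do better).** *In the Haar network, let nonnegative $\theta$ and positive $\lambda$ be chosen from the data by any rule, and let $W$ be the ridge solution. The worst-case risk is at least*
$$c\max\big\{n^{-2/3},\,\big(n^{k+1}(H\log n)^k\big)^{-1/(2k+1)}\big\}.$$

Up to logarithms, the worst stationary point thus has the same worst-case rate as the best possible training rule for the gates.

**(4) Limits of All Per-Feature Embeddings.** One might hope to replace channels by deeper embeddings. The next theorem rules this out for kernel-regime mixers.

**Theorem 6 (Per-feature barrier).** *There is a target $f^*\in\mathcal T_1$, depending only on $n$ and $k$, with the following property. Let $\lambda>0$ and*
$$K=K_0+\sum_{i=1}^pK_{i,1}\otimes\cdots\otimes K_{i,k},$$
*where $K_0$ and all factors are positive semidefinite, $\|K_0\|\le\lambda$, and $K_{i,j}$ acts on feature $j$. If $K$ and $\lambda$ are independent of the noise, ridge regression satisfies*
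$$\mathbb E\|\hat f-f^*\|_n^2\ge c\,p^{-k}\,n^{-(k+1)/(2k+1)}.$$

To apply this, take arbitrary embeddings $z_j(x_j)$ of any width and depth. They may be learned on unlimited separate data, or designed from $f^*$ itself.

- A Gaussian-kernel mixer has $p=1$.
- The one-channel Haar network has one product per shape, so $p\le(L+1)^k$.
- Consider $\kappa(\sum_j\langle z_j,z_j'\rangle)$ with $\sum_j\|z_j\|^2\le1$ and $\lambda\ge n^{-O(1)}$. Expand in powers of the $k$ inner products, and put the terms of degree above $O(\log n)$ into $K_0$. This gives $p=O(\log^kn)$.

In each case the exponent is at most $(k+1)/(2k+1)$, which Theorem 1 attains with one channel.

**Remark (Scope).** Our networks share the ingredients of LassoFlexNet but are not that architecture. They gate bins rather than whole features, and their mixers are multilinear or in the kernel regime. The condition on $\kappa$ excludes ReLU. Theorem 6 does not cover embeddings fitted to the same labels, although Theorem 5 does so for gates. We do not know whether Theorem 2 is tight for small $H$.

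## 7 Conclusion

A fixed encoding cannot make a kernel-regime network as accurate as the best estimator for tree ensembles. Trainable per-feature gates improve the exponent at every stationary point, and a suitable code reaches the limit of what one per-feature embedding can offer such a network. The remaining gap comes from sharing gates across interactions. About $n^{(k-1)/(3k)}$ channels remove it, and substantially fewer do not.

## A Appendix: Stationary Points Attain the Stated Rates

We first bound the gate gradients at a stationary point. We then control the other two terms of (1), and apply these tools to each network.

We use the standard bound $\Pr(\chi^2_D>2D+3t)\le e^{-t}$. It gives $\|\xi\|_n\le2$ with probability $1-1/n$, and we work on this event. In particular $\|r\|_n^2+Q\le(V+2)^2$.

### A.1 Phase 1: What stationarity implies

Hold the residual $r$ fixed and define $E(\mu)=\lambda^{-1}\langle r,K(\mu)r\rangle_n$. In both networks, $E$ is a power series in $\mu$ with nonnegative coefficients. Differentiating $J$ gives $dJ=-\lambda^{-1}\langle r,(dK_\theta)r\rangle_n$. Hence
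$$-\frac{\partial J}{\partial w_c}=E(\mu_c),\qquad-\frac{\partial J}{\partial\mu_{c,s}}=w_c\,\partial_sE(\mu_c),\qquad Q=\sum_cw_cE(\mu_c).$$

**Lemma A.1 (Gradient bound).** *Let $\theta$ be $\delta$-stationary. Suppose that $\sum_s\mu_{c,s}\partial_sE(\mu_c)\le\bar mE(\mu_c)+\tau$ for every $c$, where $\bar m\ge1$ and $\tau\ge0$. Then for all $c$ and $s$,*
$$E(\mu_c)\le2(Q+\delta),\qquad\partial_sE(\mu_c)\le8\bar m(Q+H\delta)+2\tau .$$

*Proof.* Test stationarity against the point that keeps the gates, sets all channel weights to $1/(2H)$, and adds $1/2$ to channel $c$. This gives $E(\mu_c)/2-Q\le\delta$.

Next change only $\mu_c$. Set it to $\pi_c$ and add the remaining mass, which is at least $1/2$, to coordinate $s$. This gives
$$w_c\Big(\tfrac12\partial_sE(\mu_c)-\bar mE(\mu_c)-\tau\Big)\le\delta .$$
Now use $w_c\ge1/(2H)$ and the first bound. ∎

**Lemma A.2 (Anchors).** *With probability $1-1/n$, every dyadic box $F$ with $|F|\ge1/n$ lies in a dyadic box $F'$ on the same features that contains an anchor and satisfies*
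$$|F|/|F'|\ge\min\{1,|F|H/(2\ell)\}.$$

*Proof.* A box of volume at least $\ell/H$ misses all anchors with probability at most $e^{-\ell}$. Take a union bound over the at most $nG$ dyadic boxes of volume at least $1/n$.

Starting from $F$, double one side at a time until the volume is at least $\ell/H$ or the box is the whole cube. The result contains an anchor and has volume at most $\max(|F|,2\ell/H)$. ∎

### A.2 Phase 2: Approximation and noise

**Lemma A.3 (Hyperbolic truncation).** *Let $u_1,\dots,u_m$, with $m\le k$, be functions of distinct features. For $l\ge0$ let $\Delta_{i,l}$ be a function of the same feature as $u_i$, and put $U_{i,l}=u_i-\sum_{l'<l}\Delta_{i,l'}$. Suppose that $|\Delta_{i,l}|,|U_{i,l}|\le2$. Suppose also that for $l\ge1$ both vanish outside at most two dyadic intervals of length $2^{1-l}$, and vanish identically if $2^{1-l}<1/T$. Under Assumption A, for every integer $0\le\Lambda<L$,*
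$$\Big\|\prod_iu_i-\sum_{l_1+\dots+l_m\le\Lambda}\ \prod_i\Delta_{i,l_i}\Big\|_n^2=\tilde O(2^{-\Lambda}).$$

*Proof.* Group the omitted terms by the first index at which the partial sum of levels exceeds $\Lambda$. The difference equals
$$\sum_{i=1}^m\ \sum_{l_1+\dots+l_{i-1}\le\Lambda}\Big(\prod_{i'<i}\Delta_{i',l_{i'}}\Big)\,U_{i,\,\Lambda+1-l_1-\dots-l_{i-1}}\prod_{i'>i}u_{i'} .$$
There are at most $kL^k$ terms. Each is bounded by $2^k$ and supported on at most $2^k$ dyadic boxes of volume at most $2^{k-\Lambda}$. A dyadic box of volume below $1/n$ lies in one of volume in $[1/n,2/n)$, and $1/n\le2^{-\Lambda}$. So each box has empirical mass $\tilde O(2^{-\Lambda})$. The triangle inequality finishes the proof. ∎

For a finite dictionary $\Phi$, let $\|f\|_\Phi$ be the least $\ell_1$ norm of the coefficients in an expansion of $f$ over $\Phi$.

**Lemma A.4 (From residual correlations to risk).** *Let $\Phi_0\subseteq\Phi$ be independent of the noise. Suppose $|\Phi_0|\le D$ and $\|\phi\|_n^2\le\alpha$ for all $\phi\in\Phi\setminus\Phi_0$. With probability $1-2/n$, the following holds for all $\theta$, all $\tilde g$ and all $C_1,\Gamma,\delta'\ge0$. If*
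$$\|\hat f\|_\Phi\le C_1\sqrt{Q/\lambda},\qquad\|\tilde g\|_\Phi\le C_1,\qquad\langle r,\tilde g\rangle_n\le\sqrt{\Gamma(Q+\delta')},$$
*then*
$$\|\hat f-f^*\|_n^2+Q\le6\|\tilde g-f^*\|_n^2+O\Big(\frac{D+\log n}n+\frac{C_1^2\alpha\log(2n|\Phi|)}{n\lambda}+\lambda+\Gamma+\delta'\Big).$$

*Proof.* Let $\Pi$ be the orthogonal projection onto the span of $\Phi_0$ in $L^2(P_n)$. With probability $1-2/n$,
$$\|\Pi\xi\|_n^2\le\frac{2D+3\log n}n,\qquad\max_{\phi\in\Phi}|\langle\xi-\Pi\xi,\phi\rangle_n|\le\nu:=\sqrt{\frac{2\alpha\log(2n|\Phi|)}n}.$$
For the second bound, the inner product vanishes on $\Phi_0$ and is otherwise a centered Gaussian of variance at most $\alpha/n$.

Put $e=\hat f-\tilde g$. Then (1) gives
$$\|e\|_n^2+Q\le\big(\|f^*-\tilde g\|_n+\|\Pi\xi\|_n\big)\|e\|_n+\nu C_1\big(\sqrt{Q/\lambda}+1\big)+\sqrt{\Gamma(Q+\delta')}.$$
Apply $ab\le a^2/4+b^2$ to each product:
$$\tfrac12\big(\|e\|_n^2+Q\big)\le\|f^*-\tilde g\|_n^2+\|\Pi\xi\|_n^2+2C_1^2\nu^2/\lambda+\lambda+\Gamma+\delta'.$$
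Finally use $\|\hat f-f^*\|_n^2\le2\|e\|_n^2+2\|\tilde g-f^*\|_n^2$. ∎

### A.3 Phase 3: Proof of Theorem 1

**Step 1 (No cell correlates with the residual).** Here
$$E(\mu)=\lambda^{-1}\sum_Sa_S\,\mu^S\langle r,h_S\rangle_n^2$$
has degree at most $k$. So Lemma A.1 applies with $\bar m=k$, $\tau=0$ and $H\delta=\lambda$.

Let $S$ be a nonempty cell and let $s\in S$ have the shortest interval. The other coordinates define a dyadic box $F$. Since $|I_s|\le v(S)^{1/|S|}$, we have $|F|\ge v(S)^\beta$. Therefore
$$a_S\ge\max\{1,1/(|F|H)\}.$$
Take $F'$ from Lemma A.2, and a channel $c$ whose anchor lies in $F'$. For $s'\in S\setminus\{s\}$, the interval $\bar I_{c,s'}$ lies in the corresponding side of $F'$. Hence
$$a_S\prod_{s'\in S\setminus\{s\}}\mu_{c,s'}\ \ge\ \frac{a_S\,|F|/|F'|}{(2dL^2)^{k-1}}\ \ge\ \frac1{2\ell\,(2dL^2)^{k-1}} .$$
Keep only the term for $S$ in $\partial_sE(\mu_c)$. Lemma A.1 yields
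$$\langle r,h_S\rangle_n^2\le16k\ell\,(2dL^2)^{k-1}\lambda\,(Q+\lambda).\tag{2}$$
For the empty cell, (2) follows from $E(\mu_c)\le2(Q+\delta)$.

**Step 2 (The comparator).** Let $g\in\mathcal T_V$. If $T<\infty$, round the endpoints of its boxes up to the grid, which does not change $g$ on $\mathcal X^d$.

For the indicator $u$ of an interval, let $A_lu$ be its average over dyadic intervals of length $2^{-l}$, with $A_lu=u$ when $2^{-l}\le1/T$. Put $\Delta_0=A_0u$ and $\Delta_l=A_lu-A_{l-1}u$. These satisfy the hypotheses of Lemma A.3. For $l\ge1$, $\Delta_l$ combines at most two Haar functions on intervals of length $2^{1-l}$, with coefficients at most one in absolute value.

Truncate each box of $g$ at $\Lambda=L-1$. Every retained product is a combination of cells. We obtain $\tilde g=\sum_Sg_Sh_S$ with
$$\sum_S|g_S|\le V(2L)^k,\qquad\|g-\tilde g\|_n^2=\tilde O(1/n).$$
By (2), $\langle r,\tilde g\rangle_n\le\sqrt{\Gamma(Q+\lambda)}$ with $\Gamma=\tilde O(d^{k-1}\lambda)$.

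**Step 3 (The dictionary).** Take $\Phi=\{\sqrt{a_S}\,h_S\}$. We have $\sum_S\mu_c^S\le\sum_m1/m!\le3$. Cauchy–Schwarz therefore gives
$$\|\hat f\|_\Phi\le\sum_{c,S}|W_{c,S}|\sqrt{w_c\mu_c^S}\le\sqrt{3Q/\lambda}.$$
Since $a_S\ge1$, also $\|\tilde g\|_\Phi\le V(2L)^k$.

Let $\Phi_0$ consist of the cells with $v(S)>1/N$. Each shape contributes at most $N-1$ of them, so $D=G(N-1)$ suffices. For every other cell, Assumption A gives
$$a_S\|h_S\|_n^2\le6M\ell\Big(v(S)+\frac{v(S)^{1/k}}H\Big)\le6M\ell\Big(\frac1N+\frac1{HN^{1/k}}\Big)=:\alpha .$$
Apply Lemma A.4 and use $\|\tilde g-f^*\|_n^2\le2\|g-f^*\|_n^2+\tilde O(1/n)$. None of the events depends on $g$ or $\theta$, so the main bound follows.

**Step 4 (Tuning).** For (a), take $N=\lceil n\varepsilon_H\rceil$. The middle term of $\varepsilon$ is at most
$$(n\varepsilon_H)^{-2}+H^{-1}(n\varepsilon_H)^{-1-1/k}\le2\varepsilon_H,$$
by the definition of $\varepsilon_H$. For (b), take $N=1$. ∎

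### A.4 Phase 4: Proof of Theorem 2

The choices in the theorem satisfy $1/n\le\lambda\le\varepsilon\le n^{-1/2}$. Choose the integer $\Lambda$ with $\varepsilon/2<2^{-\Lambda}\le\varepsilon$. Then $2^{-\Lambda}\ge1/n$, so $\Lambda<L$.

**Step 1 (Gradient bound).** Now
$$E(\mu)=\lambda^{-1}\sum_m\kappa_m\sum_{s_1,\dots,s_m}\mu_{s_1}\cdots\mu_{s_m}\langle r,\psi_{s_1}\cdots\psi_{s_m}\rangle_n^2 .$$
Each inner sum is at most $\|r\|_n^2=O(1)$. The operator $\sum_s\mu_s\partial_s$ multiplies the term of degree $m$ by $m$. Since $\kappa_m$ decays geometrically, Lemma A.1 applies with $\bar m=O(\log n)$ and $\tau=1/n$. So $E(\mu_c)$ and every $\partial_sE(\mu_c)$ are $\tilde O(Q+\lambda)$.

**Step 2 (Products of ramps).** For a dyadic interval $I$, let $\bar\psi_{j,I}$ be the average of $\psi_{j,t}$ over grid points $t\in I$. Consider
$$\Psi=\prod_{i=1}^m\bar\psi_{j_i,I_i},$$
with $1\le m\le k$, distinct features, and $\prod_i|I_i|\ge2^{-\Lambda}$. Let $I_1$ be the shortest interval and $F=I_2\times\dots\times I_m$. Then $|F|\ge2^{-\beta\Lambda}$.

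Choose $F'$ and $c$ by Lemma A.2. There are $T^{m-1}|F|$ tuples of grid points $(t_2,\dots,t_m)$ in $F$. For each of them,
$$\prod_{i\ge2}\mu_{c,(j_i,t_i)}\ge\frac{(2dL^2)^{1-m}}{T^{m-1}|F'|}.$$
Keep only these tuples in the degree-$m$ term, and apply Jensen's inequality. For each grid point $t_1\in I_1$,
$$\partial_{(j_1,t_1)}E(\mu_c)\ge\frac{\kappa_m}{\lambda\,(2dL^2)^{m-1}}\,\frac{|F|}{|F'|}\Big\langle r,\ \psi_{j_1,t_1}\prod_{i\ge2}\bar\psi_{j_i,I_i}\Big\rangle_n^2 .$$
Averaging over $t_1$ and using Step 1 gives
$$\langle r,\Psi\rangle_n^2=\tilde O\big(\lambda(1+\varepsilon^{-\beta}/H)(Q+\lambda)\big)=\tilde O\big(\varepsilon(Q+\lambda)\big).\tag{3}$$
The last step uses $\lambda\le\varepsilon$ and $\varepsilon^{3+\beta}\ge1/(n^2H)$. The constant function also satisfies (3), by the degree-zero term of $E$.

**Step 3 (The comparator).** On the grid, $\mathbf 1\{a\le x_j<b\}=(\psi_{j,a}-\psi_{j,b})/2$, where $\psi_{j,1}:=-\psi_{j,0}$. So $g\in\mathcal T_V$ is a combination, of total weight at most $V$, of products of at most $k$ coordinates $\psi_{j,t}$ from distinct features.

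For $u=\psi_{j,t}$, let $A_lu=\bar\psi_{j,I}$, where $I$ is the dyadic interval of length $2^{-l}$ containing $t$. Put $A_lu=u$ when $2^{-l}\le1/T$. Then $u-A_lu$ vanishes outside $I$. Hence $\Delta_0=A_0u$ and $\Delta_l=A_lu-A_{l-1}u$ satisfy the hypotheses of Lemma A.3.

Truncation at $\Lambda$ gives $\tilde g$ with $\|g-\tilde g\|_n^2=\tilde O(\varepsilon)$. It is a combination of the products in Step 2, of total weight at most $V(2L)^k$. By (3), we may take $\Gamma=\tilde O(\varepsilon)$ and $\delta'=\lambda$.

**Step 4 (The dictionary).** Let $\Phi$ be the full tensor Haar basis of $\mathcal X^d$, with values in $\{0,\pm1\}$. It has $T^d\le n^d$ elements and at most $(L+1)^d$ shapes.

A product of $m$ PLE coordinates is a tensor product of sign-valued univariate functions, each with at most $m$ jumps. Each such function has at most $m$ nonzero Haar coefficients per level, all bounded by one. So the product has $\|\cdot\|_\Phi\le(1+mL)^d$. Thus $\|\tilde g\|_\Phi=\tilde O(1)$, and by Cauchy–Schwarz
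$$\|\hat f\|_\Phi\le\|W\|_2\Big(\sum_m\kappa_m(1+mL)^{2d}\Big)^{1/2}=\tilde O\big(\sqrt{Q/\lambda}\big).$$

Put $\alpha=1/(n\varepsilon)$, and let $\Phi_0$ contain the elements with $\|\phi\|_n^2>\alpha$. Elements of one shape have disjoint supports, so $D=n\varepsilon(L+1)^d$ suffices. Since $\alpha/(n\lambda)=\varepsilon$, Lemma A.4 proves the theorem. ∎

### A.5 Phase 5: Proof of Corollary 3

Both proofs give $\|\hat f-f^*\|_n^2+Q=\tilde O(\varepsilon)$. We may also assume that $\|\phi\|_{L^2(P)}^2\le\alpha$ outside $\Phi_0$. For the Haar network this already holds. For the PLE network, add the offending elements to $\Phi_0$, which at most doubles $D$.

Expand $\hat f$ with coefficients of total absolute value at most $C_1\sqrt{Q/\lambda}$, where $C_1=\tilde O(1)$. Apply Maurey's sampling argument to the part outside $\Phi_0$: draw $m=\lceil C_1^2\alpha/\lambda\rceil$ elements with probabilities proportional to the absolute coefficients, and form the unbiased average. Its expected squared error in $L^2(P+P_n)$ is at most
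$$\frac{2\alpha C_1^2Q}{\lambda m}\le2Q .$$
So some combination $f'$ of at most $D+m$ dictionary elements is within squared distance $2Q$ of $\hat f$ under both $P$ and $P_n$.

Its coefficients are bounded by a fixed polynomial in $n$, and $|\phi|\le n$. Round them to multiples of $1/(n^2|\Phi|)$, which changes $f'$ by at most $1/n$ everywhere. The rounded function lies in a deterministic finite class $\mathcal F$ with $\log|\mathcal F|=\tilde O(D+m)$.

For a fixed $f\in\mathcal F$ with clipped version $f^{\mathrm{cl}}$, the variable $Z=(f^{\mathrm{cl}}-f^*)^2$ lies in $[0,4V^2]$. Chernoff's inequality gives
$$\Pr(P_nZ\le PZ/2)\le\exp\big(-nPZ/(32V^2)\big).$$
Hence, with probability $1-1/n$, every $f\in\mathcal F$ satisfies
$$PZ\le2P_nZ+32V^2\log(n|\mathcal F|)/n .$$
Clipping is a contraction that fixes $f^*$, and $(D+m)/n=\tilde O(\varepsilon)$. The triangle inequality completes the proof. ∎

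## B Appendix: Lower Bounds

### B.1 Setup

Let $m\le T/2$ be a power of two and put $N=m^k$. For $t\in[m]^k$, let $S_t$ be the cell whose $j$-th interval is the $t_j$-th dyadic interval of length $1/m$.

On the lattice, distinct cells are orthogonal, so the functions $u_t=\sqrt N\,h_{S_t}$ are orthonormal. The variables $\xi_t=\langle\xi,u_t\rangle_n$ are independent Gaussians of variance $1/n$.

Each $h_{S_t}$ is a signed sum of $2^k$ boxes. Hence $\sum_tc_th_{S_t}\in\mathcal T_1$ whenever $\sum_t|c_t|\le2^{-k}$. All choices of $m$ below satisfy $m\le T/2$ for large $n$.

### B.2 Proof of Proposition 4

Take $N\asymp n^{1/3}$ and $f^*=2^{-k}N^{-1}\sum_t\pm h_{S_t}$ with independent uniform signs. Each coefficient on $u_t$ has size $\gamma=2^{-k}N^{-3/2}\asymp n^{-1/2}$. Any estimator guesses each sign wrongly with probability bounded below. Its Bayes risk is therefore at least $cN\gamma^2\asymp n^{-2/3}$.

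For a linear estimator $\hat f=Ay$, take the largest $N$ with $N^2\le4^{-k}n$. Average the risk over the $N$ targets $2^{-k}h_{S_t}$. The result is at least
$$\frac{4^{-k}}{N^2}\sum_t\|u_t-Au_t\|_n^2+\frac1n\sum_t\|Au_t\|_n^2\ \ge\ \frac N{2n}\ \asymp\ n^{-1/2}.\qquad∎$$

### B.3 Proof of Theorem 5

We use Warren's theorem in the following form (Warren, 1968; Alon, 1995). If $N\ge D$, then $N$ real polynomials of degree at most $k$ in $D$ variables realize at most $(8ekN/D)^D$ sign vectors in $\{-1,0,1\}^N$.

**Step 1 (Parameters).** Fix small constants $c_1$ and then $c_2$, depending only on $k$. If $H\log n>c_2n^{(k-1)/(3k)}$, the second term in the theorem is $O(n^{-2/3})$, and Proposition 4 suffices.

Otherwise let $m$ be the largest power of two with $m^{2k+1}\le c_1n/(H\log n)$. Put
$$D=Hkm,\qquad R=\lfloor D\log_2(8ekN)\rfloor+1=O(Hm\log n).$$
Choosing $c_1$ small gives $RN^2\le n/(2\cdot4^k)$. Also
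$$m\ge\tfrac12(c_1/c_2)^{1/(2k+1)}n^{1/(3k)},$$
so choosing $c_2$ small gives $D\le R\le N/32$. It remains to prove a lower bound of $cN/n$.

**Step 2 (Gates can select few sets of cells).** Each $u_t$ is an eigenvector of $K_\theta$, with eigenvalue
$$\omega_t=\frac{a_{S_t}}N\sum_cw_c\prod_{s\in S_t}\mu_{c,s}.$$
Hence $\langle\hat f,u_t\rangle_n=\sigma_t\langle y,u_t\rangle_n$, where $\sigma_t=\omega_t/(\omega_t+\lambda)$.

Let $Z=\{t:\sigma_t\ge1/2\}$. Since $a_{S_t}$ does not depend on $t$, we can absorb the scalar factors and write
$$Z=\Big\{t:\ \sum_{c=1}^H\prod_{j=1}^kb_{c,j,t_j}-1\ge0\Big\}$$
for some $D$ real numbers $b_{c,j,i}$. By Warren's theorem, fewer than $2^R$ sets $Z$ arise over all $\theta$ and $\lambda$.

**Step 3 (A target that defeats them all).** Let $A$ be a uniformly random $R$-element subset of $[m]^k$. For a fixed $Z$ with $|Z|\le N/16$,
$$\Pr(|A\cap Z|\ge R/2)\le2^R\,16^{-R/2}=2^{-R}.$$
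So some $A$ satisfies $|A\cap Z|<R/2$ for every attainable $Z$ of size at most $N/16$. Fix it and take
$$f^*=\frac{2^{-k}}R\sum_{t\in A}h_{S_t}=\gamma\sum_{t\in A}u_t,\qquad\gamma=\frac{2^{-k}}{R\sqrt N}.$$
By Step 1, $R\gamma^2\ge2N/n$ and $n\gamma^2\ge64$.

**Step 4 (Either variance or bias is large).** Each index has $|\xi_t|\le1/(256\sqrt n)$ with probability at most $1/256$. By Chebyshev's inequality, each has $\xi_t>\gamma/2$ with probability at most $1/16$. Markov's inequality then shows that, with probability at least $1/2$, both of the following hold:

- At most $N/64$ indices have $|\xi_t|\le1/(256\sqrt n)$.
- At most $R/4$ indices in $A$ have $\xi_t>\gamma/2$.

Work on this event, with arbitrary $\theta$ and $\lambda$.

Suppose $|Z|>N/16$. Then more than $N/64$ indices in $Z\setminus A$ have $|\xi_t|>1/(256\sqrt n)$. Each contributes at least $\xi_t^2/4$ to the squared error, so the total is at least $cN/n$.

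Suppose $|Z|\le N/16$. Then more than $R/4$ indices in $A\setminus Z$ have $\xi_t\le\gamma/2$. For each of them $\sigma_t(\gamma+\xi_t)\le3\gamma/4$. The total squared error is at least $R\gamma^2/64\ge N/(32n)$. ∎

### B.4 Proof of Theorem 6

**Step 1 (The target).** Let $m$ be the largest power of two not exceeding $n^{1/(2k+1)}$. Let $\chi_1,\dots,\chi_m$ be the normalized univariate Haar functions on intervals of length $1/m$. Take
$$f^*=\frac{2^{-k}}m\sum_{i=1}^mh_{S_{(i,\dots,i)}}=\gamma\sum_{i=1}^m\chi_i^{\otimes k},\qquad\|f^*\|_n^2=m\gamma^2=4^{-k}m^{-k-1}.$$
Condition on $K$ and $\lambda$. The risk is the variance plus the squared bias $\|\lambda(K+\lambda)^{-1}f^*\|_n^2$.

**Step 2 (Variance).** Suppose $K$ has exactly $N_\lambda$ eigenvalues that are at least $\lambda$. Then the variance is at least $N_\lambda/(4n)$. Put $q=\lfloor N_\lambda^{1/k}\rfloor$. If $q>m/(2kp)$, the variance is at least $(m/(2kp))^k/(4n)$, which proves the claim. Assume from now on that $q\le m/(2kp)$.

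**Step 3 (A subspace on which $K$ is small).** For each $i$, the product over $j$ of the $(q+1)$-st largest eigenvalues of $K_{i,j}$ is less than $\lambda$. Otherwise the $i$-th summand, and hence $K$, would have at least $(q+1)^k>N_\lambda$ eigenvalues that are at least $\lambda$.

Let $U_j$ be the span of the top $q$ eigenvectors of $K_{1,j},\dots,K_{p,j}$. Then $\dim U_j\le pq$. Let $\Pi$ project onto $U_1^\perp\otimes\dots\otimes U_k^\perp$. On this subspace each summand has quadratic form at most $\lambda$, so
$$\Pi(K+\lambda)\Pi\preceq(p+2)\lambda\,\Pi .$$

**Step 4 (The target has mass in this subspace).** Let $\Pi_j$ project the $j$-th tensor factor onto $U_j$. These projections commute, so $I-\Pi\preceq\sum_j\Pi_j$. Since $k\ge2$ and the $\chi_i$ are orthonormal,
$$\|\Pi_jf^*\|_n^2=\gamma^2\sum_i\|\mathrm{Proj}_{U_j}\chi_i\|^2\le\gamma^2pq .$$
Therefore $\|\Pi f^*\|_n^2\ge\gamma^2(m-kpq)\ge\|f^*\|_n^2/2$.

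**Step 5 (Bias).** By Cauchy–Schwarz,
$$\|\Pi f^*\|_n^4=\langle f^*,\Pi f^*\rangle_n^2\le\langle f^*,(K+\lambda)^{-1}f^*\rangle_n\,(p+2)\lambda\,\|\Pi f^*\|_n^2 .$$
So $\langle f^*,\lambda(K+\lambda)^{-1}f^*\rangle_n\ge\|f^*\|_n^2/(2(p+2))$. A second application of Cauchy–Schwarz bounds the squared bias below by
$$\frac{\|f^*\|_n^2}{4(p+2)^2}\ge c\,p^{-k}\,n^{-(k+1)/(2k+1)}.\qquad∎$$

## C Appendix: Convergence of Algorithm 1

On $\Theta$, the first and second derivatives of each kernel entry along unit directions are bounded by some $A$ polynomial in $n,d^k,H$.

- For the Haar network, an entry is a sum of at most $HG$ monomials of degree at most $k+1$. Their coefficients are at most $n+1$ in absolute value, and their variables lie in $[0,1]$.
- For the PLE network, $\kappa,\kappa',\kappa''$ are bounded on $[-1,1]$, and each channel has at most $dn$ gates.

The operator norm on $L^2(P_n)$ is at most the largest absolute entry. Differentiating $J$ twice therefore gives
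$$\|\nabla^2J\|\le\|y\|_n^2\big(A/\lambda+2A^2/\lambda^2\big)=:1/\eta .$$

With this step size, an update $\theta\mapsto\theta^+$ decreases $J$ by at least $\|\theta^+-\theta\|^2/(2\eta)$. The projection inequality and smoothness give, for every $\theta'\in\Theta$,
$$\langle\nabla J(\theta^+),\theta'-\theta^+\rangle\ge-\frac2\eta\,\|\theta^+-\theta\|\,\|\theta'-\theta^+\| .$$
The squared diameter of $\Theta$ is at most $2(H+1)$, and $0\le J\le\|y\|_n^2$. Hence a $\delta$-stationary point appears within
$$\big\lceil16(H+1)\|y\|_n^2/(\eta\delta^2)\big\rceil$$
iterations. Each iteration evaluates the kernel and its gradient, solves one $n\times n$ linear system, and projects onto $H+1$ simplices. The stopping test is a linear optimization over the same simplices. ∎
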